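\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bias}{\mathrm{Bias}}

\title{\bf Unbiasedness of a linear order-statistic inequality index estimator
under gamma populations:\\ A proof by one differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Vila and Saulo:
under gamma sampling, the U-statistic-type estimator of a linear
order-statistic inequality index has no bias, whatever the sample size. Earlier
proofs of this result and of its special cases use either the independence of a
gamma total from its proportions or a Laplace integral for the reciprocal of the
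total. We need neither. The bias is proportional to the derivative of the
estimator's expectation with respect to the rate parameter, and scale invariance
makes that derivative zero. The argument covers all weights and all values of
the gamma parameters. We also derive the general bias formula directly and
obtain asymptotic unbiasedness assuming only a finite positive mean.
\end{abstract}

\section{Introduction}

Inequality indices of Gini type are ratios of a measure of dispersion to the
population mean. Both terms of the ratio have unbiased estimators, but the
quotient of these estimators is usually biased; see \citet{Deltas2003}. Gamma
populations are an exception. This was shown for the Gini coefficient by
\citet{Baydil2025}, and for the $m$th and extended $m$th Gini indices by
\citet{VSa,VSb}. \citet[Theorem~6.1]{VSc} then proved it for every index of the
form
\[
I_m=\frac{1}{m\mu}\sum_{k=1}^m a_k\,\E[X_{k:m}],
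\]
where $\mu$ is the mean and $X_{k:m}$ is the $k$th smallest of $m$ independent
observations. Their theorem is the subject of this paper.

The existing proofs follow two routes. The first rests on the classical theorem
that the proportions of a gamma sample are independent of its total
\citep{Pitman1937,Lukacs1955,Mosimann1962}. \citet{Shih2025} used it for the
Gini coefficient. \citet{VSc} expand the bias as an alternating sum involving
sample maxima and apply the independence theorem to each term.
\citet[Theorem~3.1]{VSQ} dispense with the expansion and treat general
homogeneous kernels. Theirs is the simplest proof of the full result that we
know of, and it still takes its decisive step from the independence theorem. The
second route inserts the identity $1/s=\int_0^\infty e^{-zs}\,\mathrm{d}z$ and
evaluates the resulting integrals \citep{Baydil2025,VSb}. An efficient version
for the Gini coefficient is due to \citet[Corollary~2]{Zou2025}, who use the fact
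that exponentially tilting a gamma law only rescales it.

Our proof amounts to one line. Let $\widehat I_m$ be the estimator computed from
$n$ observations, $\overline X$ their mean and $\lambda$ the gamma rate. The rate
only fixes the unit of measurement, on which $\widehat I_m$ does not depend.
Differentiating the gamma density therefore gives
\[
0=\frac{\mathrm{d}}{\mathrm{d}\lambda}\,\E_\lambda[\widehat I_m]
=n\,\E_\lambda\big[(\mu-\overline X)\,\widehat I_m\big]
=n\mu\,\big(\E_\lambda[\widehat I_m]-I_m\big).
\]
The device is classical. The middle equality is the score identity familiar from
the Cram\'er--Rao inequality \citep[Chapter~2]{LC1998}, and its consequence that
an ancillary statistic is uncorrelated with the score is a first-order relative
of the theorem of \citet{Basu1955}. Our contribution is to observe that here this
covariance is the bias itself, up to the factor $n\mu$, so that nothing stronger
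has to be proved. We have not seen this argument in the literature on Gini-type
estimators.

Section~\ref{sec:index} fixes the notation, and Section~\ref{sec:basic} verifies
three immediate properties of the estimator. Section~\ref{sec:general} gives
short proofs of the bias formula and the asymptotic unbiasedness result of
\citet{VSc}; it is not needed for the main theorem. Section~\ref{sec:gamma}
proves that theorem and compares the proof with its predecessors.
Section~\ref{sec:conclusion} concludes.

\section{The linear order-statistic index and its estimator}\label{sec:index}

Fix integers $n\geqslant m\geqslant2$ and real weights $a_1,\ldots,a_m$. Let
$X_1,\ldots,X_n$ be independent and identically distributed (i.i.d.)
non-negative random variables with mean $\mu\in(0,\infty)$, and let
$\overline X$ be their average. We write $X_{k:r}$ for the $k$th smallest of
$X_1,\ldots,X_r$. For $J\subset\{1,\ldots,n\}$, we write $X_{k:J}$ for the $k$th
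smallest of the $X_j$ with $j\in J$. The index and the estimator of \citet{VSc}
are
\begin{equation}\label{eq:def}
I_m=\frac{1}{m\mu}\sum_{k=1}^m a_k\,\E[X_{k:m}],
\qquad
\widehat I_m=\frac{U}{\overline X},
\qquad\text{where}\quad
U=\binom nm^{-1}\sum_{|J|=m}\frac1m\sum_{k=1}^m a_kX_{k:J}.
\end{equation}
Ratios with denominator $\overline X$ are set to zero when $\overline X=0$. The
bias is $\Bias(\widehat I_m,I_m)=\E[\widehat I_m]-I_m$.

\begin{remark}
To interpret $I_m$ as a measure of inequality, one usually takes non-decreasing
weights with sum zero. For instance, $(a_1,a_2)=(-1,1)$ gives the Gini
coefficient. No such restriction is imposed below.
\end{remark}

\section{Basic properties}\label{sec:basic}

The following properties hold for every population. They are all that the main
proof uses about the estimator.

\begin{itemize}
\item[(P1)] {\bf Scale invariance.} Multiplying the sample by $c>0$ multiplies
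both $U$ and $\overline X$ by $c$, and so leaves $\widehat I_m$ unchanged.

\item[(P2)] {\bf Boundedness.} Let $A=\max_k|a_k|$. The term of $U$ indexed by
$J$ is at most $A$ times the mean of that subsample in absolute value, and the
subsample means average to $\overline X$. Hence $|U|\leqslant A\overline X$ and
$|\widehat I_m|\leqslant A$.

\item[(P3)] {\bf Mean of the numerator.} We have $\overline X\,\widehat I_m=U$,
also when $\overline X=0$. Each subsample is distributed as $(X_1,\ldots,X_m)$,
so $\E[\overline X\,\widehat I_m]=\E[U]=\mu I_m$.
\end{itemize}

\section{General bias formula and asymptotic unbiasedness}\label{sec:general}

This section concerns arbitrary populations and can be skipped by a reader
interested only in the gamma case. We first recover Theorem~4.2 and
Corollary~4.3 of \citet{VSc}. A standard binomial inversion replaces the
inclusion--exclusion identity quoted there.

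\begin{proposition}
For $1\leqslant r\leqslant m$, put
\[
c_r=\frac1m\binom mr\sum_{k=1}^r(-1)^{r-k}\binom{r-1}{k-1}a_k,
\qquad
\Delta_{n,r}=\E\left[\frac{X_{r:r}}{\overline X}\right]-\frac{\E[X_{r:r}]}{\mu}.
\]
Then $\E[\widehat I_m]=\sum_{r=1}^m c_r\,\E[X_{r:r}/\overline X]$ and
$\Bias(\widehat I_m,I_m)=\sum_{r=1}^m c_r\,\Delta_{n,r}$.
\end{proposition}

\begin{proof}
Let $W$ be either $1/\overline X$ or $1/\mu$. Rank $X_1,\ldots,X_m$, breaking
ties arbitrarily. The observation of rank $k$ is the top one in exactly
$\binom{k-1}{r-1}$ of the subsets of size $r$. As $W$ is symmetric in the sample,
\[
\binom mr\E[WX_{r:r}]=\sum_{k=r}^m\binom{k-1}{r-1}\E[WX_{k:m}].
\]
Multiply by $(z-1)^{r-1}$ and sum over $r$. The right side becomes
$\sum_k z^{k-1}\E[WX_{k:m}]$, and comparing coefficients gives
\[
\E[WX_{k:m}]=\sum_{r=k}^m(-1)^{r-k}\binom{r-1}{k-1}\binom mr\E[WX_{r:r}].
\]
By symmetry again,
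$\E[WU]=m^{-1}\sum_k a_k\E[WX_{k:m}]=\sum_r c_r\E[WX_{r:r}]$. For the two
choices of $W$, the left side equals $\E[\widehat I_m]$ and $I_m$, respectively.
Both claims follow.
\end{proof}

The next result removes the higher-moment and lower-tail assumptions from
Proposition~5.1 of \citet{VSc}. It uses the identity of \citet{HR1954} for the
bias of a ratio.

\begin{proposition}
For every non-negative population with mean $\mu\in(0,\infty)$,
\[
|\Bias(\widehat I_m,I_m)|\leqslant\frac{A}{\mu}\,\E|\overline X-\mu|
\longrightarrow0\quad\text{as } n\to\infty.
\]
\end{proposition}

\begin{proof}
By (P3), $\mu\,\Bias(\widehat I_m,I_m)=\E[(\mu-\overline X)\widehat I_m]$, so
(P2) gives the inequality. Moreover,
$\E|\overline X-\mu|=2\,\E[(\mu-\overline X)^+]$, which tends to zero by the law
of large numbers and bounded convergence.
\end{proof}

\section{Unbiasedness in gamma populations}\label{sec:gamma}

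We now prove the main theorem from (P1)--(P3) and the formula for the gamma
density.

\begin{theorem}[{\citealp[Theorem~6.1]{VSc}}]\label{thm:main}
Suppose that $X_1,\ldots,X_n$ are i.i.d.\ gamma variables with shape $\alpha>0$
and rate $\lambda>0$. For all $2\leqslant m\leqslant n$ and all real weights
$a_1,\ldots,a_m$,
\[
\Bias(\widehat I_m,I_m)=0.
\]
\end{theorem}

\begin{proof}
Fix $\alpha$ and let $\lambda$ vary. The mean is $\mu=\alpha/\lambda$, and the
density of the sample on $(0,\infty)^n$ satisfies
\[
f_\lambda(x)=\frac{(x_1\cdots x_n)^{\alpha-1}}{\Gamma(\alpha)^n}\,
\lambda^{n\alpha}e^{-n\lambda\overline x},
\qquad
\frac{\partial f_\lambda}{\partial\lambda}=n(\mu-\overline x)f_\lambda.
\]
The law of $(\lambda X_1,\ldots,\lambda X_n)$ does not depend on $\lambda$. By
(P1), neither does $\E_\lambda[\widehat I_m]$. Hence, using (P3) in the last
step,
\[
0=\frac{\mathrm{d}}{\mathrm{d}\lambda}\int\widehat I_m\,f_\lambda\,\mathrm{d}x
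=n\,\E_\lambda\big[(\mu-\overline X)\,\widehat I_m\big]
=n\mu\,\big(\E_\lambda[\widehat I_m]-I_m\big).
\]
Differentiation under the integral is allowed: for $0<b<\lambda<2b$, (P2) bounds
$|\widehat I_m\,\partial f_\lambda/\partial\lambda|$ by the integrable function
$2^{n\alpha}An\,(\alpha/b+\overline x)f_b$.
\end{proof}

\begin{remark}[Scope]
The same line shows that $\E[\overline XT]=\mu\,\E[T]$ for every bounded
scale-invariant statistic $T$ of a gamma sample. Taking $T=X_{r:r}/\overline X$
gives the identities $\Delta_{n,r}=0$, $r\leqslant n$, of \citet{VSc}.
Furthermore, (P1)--(P3) remain true when $\sum_k a_kx_{k:m}$ is replaced in
\eqref{eq:def} by any measurable symmetric function $g$ that is homogeneous of
degree one and satisfies $|g(x)|\leqslant A\sum_i x_i$ for some constant $A$. The
proof thus gives Theorem~3.1 of \citet{VSQ} as well, without change.
\end{remark}

\begin{remark}[Comparison with earlier proofs]
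The proofs by independence are short once the independence theorem is granted.
That theorem is usually established by a change of variables to the total and the
simplex with its Jacobian, by a uniqueness theorem for transforms, or by Basu's
theorem together with completeness of the total. The proof above is no longer
than the deduction from the independence theorem, and it removes the need for
that theorem. It never determines the law of the total or of the proportions.

The proof of \citet{Zou2025} exploits the same feature as ours, namely that the
rate is both an exponential-family parameter and an inverse scale. It represents
$1/\overline X$ as an integral, exchanges the integrations, computes the Laplace
transform and the tilted mean of the numerator, and then integrates over all
tilts. Here a single derivative at the true parameter replaces these steps, and
the only integral whose value is needed is the mean $\alpha/\lambda$.
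\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

We have shown that the exact unbiasedness of $\widehat I_m$ under gamma sampling
follows from differentiating a constant. For any population, the bias is
$-1/\mu$ times the covariance of the estimator with the sample mean. For a gamma
population, $\overline X-\mu$ is proportional to the score for a change of units,
and a statistic that ignores units is uncorrelated with that score. Order
statistics enter only through (P1)--(P3), which explains why the same conclusion
has been found for so many different indices.

\begin{thebibliography}{99}

\bibitem[Basu(1955)]{Basu1955}
Basu, D. (1955). On statistics independent of a complete sufficient statistic.
\emph{Sankhy\=a}, 15:377--380.

\bibitem[Baydil et~al.(2025)]{Baydil2025}
Baydil, B., de la Pe\~na, V.~H., Zou, H., and Yao, H. (2025). Unbiased estimation
of the Gini coefficient. \emph{Statistics \& Probability Letters}, 222:110376.

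\bibitem[Deltas(2003)]{Deltas2003}
Deltas, G. (2003). The small-sample bias of the Gini coefficient: Results and
implications for empirical research. \emph{Review of Economics and Statistics},
85:226--234.

\bibitem[Hartley and Ross(1954)]{HR1954}
Hartley, H.~O. and Ross, A. (1954). Unbiased ratio estimators. \emph{Nature},
174:270--271.

\bibitem[Lehmann and Casella(1998)]{LC1998}
Lehmann, E.~L. and Casella, G. (1998). \emph{Theory of Point Estimation}, 2nd ed.
Springer, New York.

\bibitem[Lukacs(1955)]{Lukacs1955}
Lukacs, E. (1955). A characterization of the gamma distribution. \emph{Annals of
Mathematical Statistics}, 26:319--324.

\bibitem[Mosimann(1962)]{Mosimann1962}
Mosimann, J.~E. (1962). On the compound multinomial distribution, the
multivariate $\beta$-distribution, and correlations among proportions.
\emph{Biometrika}, 49:65--82.

\bibitem[Pitman(1937)]{Pitman1937}
Pitman, E.~J.~G. (1937). The ``closest'' estimates of statistical parameters.
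\emph{Proceedings of the Cambridge Philosophical Society}, 33:212--222.

\bibitem[Shih(2025)]{Shih2025}
Shih, J.-H. (2025). Expectations of some ratio-type estimators under the gamma
distribution. arXiv:2505.05080.

\bibitem[Vila and Saulo(2026a)]{VSa}
Vila, R. and Saulo, H. (2026a). The $m$th Gini index estimator: Unbiasedness for
gamma populations. \emph{The Journal of Economic Inequality}, 24:589--599.

\bibitem[Vila and Saulo(2026b)]{VSb}
Vila, R. and Saulo, H. (2026b). An unbiased estimator of a novel extended $m$th
Gini index for gamma distributed populations. \emph{Journal of Computational and
Applied Mathematics}, 482:117320.

\bibitem[Vila and Saulo(2026c)]{VSc}
Vila, R. and Saulo, H. (2026c). Bias analysis of a linear order-statistic
inequality index estimator: Unbiasedness under gamma populations.
arXiv:2602.14861.

\bibitem[Vila et~al.(2026)]{VSQ}
Vila, R., Saulo, H., and Quintino, F. (2026). Unbiased estimation of normalized
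scale-invariant indices under the Gamma distribution. arXiv:2606.22712.

\bibitem[Zou et~al.(2025)]{Zou2025}
Zou, H., Yao, H., and de la Pe\~na, V.~H. (2025). A scalable formula for the
moments of a family of self-normalized statistics. arXiv:2509.14428.

\end{thebibliography}

\end{document}
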